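# A Short Proof of the Convergence Region and the "Best" Parameters of the GAOR Method for the Linear Complementarity Problem with an $H_+$-Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract** For a Linear Complementarity Problem whose $H_+$-matrix has been scaled to be strictly diagonally dominant, Hadjidimos and Tzoumas found a region of parameters in which the projected Generalized Accelerated Overrelaxation (GAOR) method converges. They also showed that the Gauss-Seidel parameters minimize the row sums of the matrix that majorizes the error. We derive both results from one identity, evaluated at three vectors, and the triangle inequality. The proof needs no case analysis, no differentiation and no Perron-Frobenius theory. It shows that the Gauss-Seidel parameters minimize these row sums among all real parameters.

**Keywords** linear complementarity problem · $H_+$-matrices · strictly diagonally dominant (SDD) matrices · projected methods · generalized accelerated overrelaxation

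**AMS Classification** Primary 65F10

## 1 Introduction

Projected relaxation is a standard way of solving large Linear Complementarity Problems (LCPs) [1]. Cryer [2] and Mangasarian [3] analyzed it for symmetric matrices. Ahn [4] treated nonsymmetric ones by bounding the iteration with a nonnegative matrix, the "*majorizer*".

The GAOR method is a version of the AOR method [5] with a scalar parameter $\alpha$ and a diagonal matrix parameter $\Omega$; for linear systems see also James [6]. Li and Dai [7] studied it for the LCP with $\alpha\in[0,1]$, and Saberi Najafi and Edalatpanah [8] admitted values outside this interval.

Hadjidimos and Tzoumas [9] improved these results for an $H_+$-matrix scaled to be SDD. Their main result has two parts: a convergence region [9, Theorems 4.1, 4.2], and the optimality of the Gauss-Seidel parameters for the row sums of the majorizer [9, Theorems 4.3, 4.4]. For the first part, they derive a recurrence for the entries of the majorizer and run two inductions, each with three cases for $\alpha$. For the second, they differentiate on three intervals of $\alpha$ and then examine two intervals for each entry of $\Omega$. Their sequel [10] treats a wider family of methods for irreducible $H_+$-matrices, by the theories of Perron-Frobenius and of regular splittings. (Our account of [10] rests on its abstract and on the survey [11], and that of [7, 8] on [9].)

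In the present work both parts are reproved in full. The vector of row sums is the fixed point of an affine map in which $\alpha$ and $\Omega$ enter through the same elementary function. That function is the identity when the parameter equals 1, and for any other parameter it moves no point of $[0,1]$ downwards. Convergence and optimality then follow by evaluating the map at suitable test vectors.

Several ingredients are known. Theorem 3.1 goes back to Ahn [4], and the same short proof is given for projected SOR in [12, Lemma 5.2]. Lemma 3.1 is the usual comparison principle for a matrix with a nonnegative inverse, and testing with the vector of ones is the classical argument for regular splittings [13]. The Gauss-Seidel row sums are the numbers of Sassenfeld [14]; see Wihler [15] for their description by a linear system. Our contribution is the factorization (6) and its use with lower test vectors, which replaces the whole optimization over the parameters.

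Section 2 fixes the notation, and Section 3 contains the two tools. The results of [9] are proved in Section 4, which ends with a consequence for the spectral radius. An example is given in Section 5 and some comments in Section 6.

## 2 The GAOR Method and Its Majorizer

Moduli, positive parts $x_+$ and inequalities are taken entrywise. We write $e=(1,\dots,1)^T$ and $N=\{1,\dots,n\}$. Given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the LCP asks for a vector $z$ with

$$z\ge0,\qquad Az+q\ge0,\qquad z^T(Az+q)=0. \tag{1}$$

We assume that $A$ has a positive diagonal. Dividing each row of $A$ and $q$ by the diagonal entry does not change the solutions, so we take $A=I-L-U$, with $L=(l_{ij})$ strictly lower and $U=(u_{ij})$ strictly upper triangular. Then $A$ is an $H_+$-matrix when $\rho(|L|+|U|)<1$.

Let $\alpha\in\mathbb R$, and let $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_n)$ be real. The GAOR method [9, (9)] is $z^{(k+1)}=T(z^{(k)})$, where $z'=T(z)$ is computed one component after another from

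$$z'=\Big((I-\Omega)z+\Omega\big(L((1-\alpha)z+\alpha z')+Uz-q\big)\Big)_+ . \tag{2}$$

The equation $T(z)=z$ reads $z=(z-\Omega(Az+q))_+$, that is, $\min\{z,\Omega(Az+q)\}=0$. So, if all $\omega_i>0$, the fixed points of $T$ are exactly the solutions of (1).

Without the projection, (2) has the iteration matrix

$$\mathcal L_{\alpha,\Omega}=(I-\alpha\Omega L)^{-1}\big(I-\Omega+(1-\alpha)\Omega L+\Omega U\big).$$

The majorizer is $G=G_{\alpha,\Omega}:=(I-K)^{-1}Q$, where

$$K:=|\alpha||\Omega||L|,\qquad Q:=|I-\Omega|+|1-\alpha||\Omega||L|+|\Omega||U|. \tag{3}$$

(In [9] the subscripts are written $\alpha\Omega,\Omega$.) Since $K\geq 0$ is strictly lower triangular,

$$(I-K)^{-1}=I+K+\dots+K^{n-1}\ge0. \tag{4}$$

Hence $G\ge0$, and $\|G\|_\infty=\max_i g_i$, where $g=g(\alpha,\Omega):=Ge$ is the vector of row sums.

## 3 Main Theory

No diagonal dominance is assumed in this section, and $\alpha,\Omega$ are arbitrary.

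**Theorem 3.1** For all $x,y\in\mathbb R^n$ we have $|T(x)-T(y)|\le G|x-y|$. Moreover, $|\mathcal L_{\alpha,\Omega}|\le G$.

*Proof* Subtract the equations (2) for $x$ and $y$. Since $|a_+-b_+|\le|a-b|$,

$$|T(x)-T(y)|\le K|T(x)-T(y)|+Q|x-y|,$$

and (4) gives the first claim. The same estimate without the projection gives $|\mathcal L_{\alpha,\Omega}x|\le G|x|$. Taking for $x$ the coordinate vectors gives the second claim. □

For a real diagonal matrix $\Lambda$, put $\varphi_\Lambda(p):=|I-\Lambda|e+|\Lambda|p$. This map is nondecreasing in $p$, and $\varphi_I(p)=p$. By the triangle inequality,

$$\varphi_\Lambda(p)\ \ge\ \big(|I-\Lambda|+|\Lambda|\big)p\ \ge\ p\qquad\text{for } 0\le p\le e. \tag{5}$$

Both parameters of the method act through $\varphi$. Indeed, (3) shows that

$$F_{\alpha,\Omega}(p):=Qe+Kp=\varphi_\Omega\big(|L|\,\varphi_{\alpha I}(p)+|U|e\big). \tag{6}$$

From (5) and (6) we obtain

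$$F_{\alpha,\Omega}(p)\ \ge\ \varphi_\Omega\big(|L|p+|U|e\big)=F_{1,\Omega}(p)\qquad\text{for } 0\le p\le e. \tag{7}$$

**Lemma 3.1** Let $F=F_{\alpha,\Omega}$ and $g=g(\alpha,\Omega)$. Then $F(g)=g$ and, for every $p\in\mathbb R^n$,

$$F(p)\le p\ \Rightarrow\ g\le F(p),\qquad\qquad F(p)\ge p\ \Rightarrow\ g\ge F(p).$$

*Proof* Since $Qe=(I-K)g$, we have $F(p)-p=(I-K)(g-p)$. Thus $F(g)=g$ and, by (4),

$$g-F(p)=(K+\dots+K^{n-1})\big(F(p)-p\big). \tag{8}$$

Both implications follow because $K\ge0$. □

## 4 Determination of the Parameters

### 4.1 Scaling of the LCP

Let $A$ be an $H_+$-matrix and $J=|L|+|U|$. The vector $v=\sum_{k\ge0}J^ke$ is positive and satisfies $Jv=v-e$. Hence $E^{-1}AE$ is SDD for $E=\operatorname{diag}(v)$. A positive diagonal matrix commutes with $\Omega$ and with taking positive parts. So the substitution $z=E\widehat z$ carries (1) and (2) into the same problem and the same method for the data $E^{-1}AE$, $E^{-1}q$.

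As in [9], we fix any positive diagonal $E$ that makes the matrix SDD, work with the scaled problem, and drop the hats. Thus, in Sections 4.2 and 4.3,

$$\eta_i:=l_i+u_i<1\quad\forall\, i\in N,\qquad\text{where } l_i:=\sum_{j<i}|l_{ij}|,\quad u_i:=\sum_{j>i}|u_{ij}|. \tag{9}$$

With $\min\emptyset=+\infty$, we also set

$$m:=-\min_{l_i\ne0}\frac{1-\eta_i}{2l_i},\qquad M:=\min_{l_i\ne0}\frac{1-u_i+l_i}{2l_i},\qquad \theta_i:=\big(|\alpha|+|1-\alpha|\big)l_i+u_i .$$

By (9), $m<0$ and $M>1$. Also $\theta_i\ge\eta_i$, with equality for $\alpha\in[0,1]$.

### 4.2 The Convergence Region

The first test vector is $e$.

**Theorem 4.1** Assume (9), and let

$$\alpha\in\,]m,M[\,,\qquad \omega_i\in\Big]0,\frac{2}{1+\theta_i}\Big[\quad\forall\, i\in N. \tag{10}$$

Then

$$\|\mathcal L_{\alpha,\Omega}\|_\infty\le\|G\|_\infty=\max_i g_i\le\max_i\big(|1-\omega_i|+\omega_i\theta_i\big)<1 .$$

The LCP has a unique solution $z^*$, and for every $z^{(0)}\in\mathbb R^n$,

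$$\|z^{(k+1)}-z^*\|_\infty\le\|G\|_\infty\|z^{(k)}-z^*\|_\infty .$$

*Proof* By (9) and $m<\alpha<M$,

$$\theta_i=\max\{\eta_i,\ (1-2\alpha)l_i+u_i,\ (2\alpha-1)l_i+u_i\}<1 .$$

Hence, by (6) and (10),

$$F(e)_i=|1-\omega_i|+\omega_i\theta_i=\max\{1-\omega_i(1-\theta_i),\ \omega_i(1+\theta_i)-1\}<1 .$$

Lemma 3.1 gives $g\le F(e)$. By Theorem 3.1, $\|\mathcal L_{\alpha,\Omega}\|_\infty\le\|G\|_\infty<1$, and $T$ is a contraction with constant $\|G\|_\infty$. The contraction principle gives the remaining claims. □

Since $2/(1+\theta_i)>1$, the region (10) contains those of both Theorem 4.1 ($\omega_i\le1$) and Theorem 4.2 ($\omega_i\ge1$) of [9].

### 4.3 The "Best" Parameters

The other two test vectors are $g(1,\Omega)$ and the Gauss-Seidel vector $s:=g(1,I)$. The latter satisfies $s=F_{1,I}(s)=|L|s+|U|e$, that is,

$$s_1=u_1,\qquad s_i=\sum_{j<i}|l_{ij}|s_j+u_i .$$

**Theorem 4.2** Assume (9).

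i) If $\omega_i\in\,]0,2/(1+\eta_i)[$ for all $i\in N$, then $g(\alpha,\Omega)\ge g(1,\Omega)$ for every real $\alpha$.

ii) For every real $\alpha$ and every real diagonal $\Omega$, we have $g(\alpha,\Omega)\ge s$. Consequently,

$$\|\mathcal L_{1,I}\|_\infty\le\|G_{1,I}\|_\infty=\max_i s_i=\min_{\alpha,\Omega}\|G_{\alpha,\Omega}\|_\infty<1 .$$

*Proof* i) The pair $(1,\Omega)$ satisfies (10), so $p:=g(1,\Omega)$ lies between $0$ and $e$. By (7), $F_{\alpha,\Omega}(p)\ge F_{1,\Omega}(p)=p$. Lemma 3.1 gives $g(\alpha,\Omega)\ge p$.

ii) The pair $(1,I)$ satisfies (10), so $0\le s_i<1$ for all $i$. By (7) and (5), $F_{\alpha,\Omega}(s)\ge\varphi_\Omega(s)\ge s$. Lemma 3.1 gives $g(\alpha,\Omega)\ge s$, and Theorem 3.1 supplies the bound on $\mathcal L_{1,I}$. □

Parts i) and ii) contain Theorems 4.3 and 4.4 of [9], respectively. This completes the proof of the main result. The rest of the paper is not needed for it.

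**Remark 4.1** The hypothesis of i) is implied by the standing assumption of [9, Section 4.3] that the $\omega_i$ lie in their convergence intervals. For row $i$ alone it is needed only for $\omega_1,\dots,\omega_{i-1}$, because $K$ is strictly lower triangular. It cannot be omitted. For $n=2$, $l_{21}=u_{12}=\frac12$ and $\Omega=\operatorname{diag}(2,1)$, we get $g_2=\frac12|1-\alpha|+|\alpha|$, which is smaller at $\alpha=0$ than at $\alpha=1$.

**Remark 4.2** The case $\alpha=0$ of [9, Section 4.2.1] is also covered. There $K=0$, so $g_i=|1-\omega_i|+|\omega_i|\eta_i$. This is less than 1 exactly when $\omega_i\in\,]0,2/(1+\eta_i)[$. By (5), its least value is $\eta_i$, attained by the Jacobi choice $\omega_i=1$.

### 4.4 The Spectral Radius

The same lemma also compares spectral radii. The conclusion is of the kind obtained in [10], but irreducibility is not needed.

**Corollary 4.1** Let $A=I-L-U$, not necessarily SDD. If $\rho(G_{\alpha,\Omega})<1$, then $\rho(G_{1,I})\le\rho(G_{\alpha,\Omega})$. In particular, for every $H_+$-matrix the pair $(1,I)$ minimizes $\rho(G_{\alpha,\Omega})$ over all real parameters.

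*Proof* Let $G=G_{\alpha,\Omega}$ and $\rho(G)<\lambda<1$. By the Neumann series, $v=(\lambda I-G)^{-1}e$ is positive, and $Gv\le\lambda v$. Scaling $A$ by $\operatorname{diag}(v)$ applies the same similarity to all majorizers, so we may assume $g=Ge\le\lambda e$.

Put $t=|L|g+|U|e=F_{1,I}(g)$. By (7), $\varphi_\Omega(t)\le F_{\alpha,\Omega}(g)=g$. Every $t_i$ is less than 1, since otherwise $g_i\ge|1-\omega_i|+|\omega_i|\ge1$. Hence (5) gives $t\le g$, and Lemma 3.1 gives $g(1,I)\le g\le\lambda e$. Thus $\rho(G_{1,I})\le\lambda$, and we let $\lambda$ decrease to $\rho(G)$.

For an $H_+$-matrix, Section 4.1 and Theorem 4.1 give $\rho(G_{1,I})<1$. So the parameters with $\rho(G_{\alpha,\Omega})\ge1$ are no better. □

## 5 Numerical Example

We illustrate the test vectors on the matrix of [9, Example 5.2],

$$A=\begin{bmatrix}1&0.1&0.3\\0.2&1&0.4\\0.5&0.3&1\end{bmatrix}.$$

Here $(l_i)=(0,\,0.2,\,0.8)$ and $(u_i)=(0.4,\,0.4,\,0)$, so $]m,M[\;=\;]-0.125,\,1.125[$. For $\alpha=\frac12$ and $\Omega=\frac12I$, Table 1 displays the chain $s\le F(s)\le g\le F(e)$ produced by Lemma 3.1.

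**Table 1** Row sums of the majorizer and their bounds

| $i$ | $s_i$ | $F(s)_i$ | $g_i$ | $F(e)_i$ |
|---|---|---|---|---|
| 1 | 0.4 | 0.7 | 0.7 | 0.7 |
| 2 | 0.48 | 0.77 | 0.785 | 0.8 |
| 3 | 0.344 | 0.786 | 0.846375 | 0.9 |

## 6 Conclusions

For an $H_+$-matrix scaled to be SDD, the results of [9] follow from the majorization of Theorem 3.1, the inequality (5) and the identity (8). The vector $e$ gives the convergence region, $g(1,\Omega)$ gives the "best" $\alpha$, and $s$ gives the "best" pair $(\alpha,\Omega)$. Apart from elementary matrix algebra, only the contraction principle is used, and it also yields existence and uniqueness of the solution.

The exact row sums are compared throughout. This accounts for the dependence of $g_1,\dots,g_{i-1}$ on the parameters, whereas [9] holds these quantities fixed when differentiating $g_i$.

As in [9], the word "best" refers to the majorizer. We do not claim that the projected Gauss-Seidel iterates converge fastest on every individual problem.
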